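# Data transformation in the limit: A characterization of the elementary and Liouvillian functions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The method of data transformation describes a function by a sequence of one-argument transformations that reduces it to a constant, and accepts any description that fits to within a tolerance. This paper determines which functions can be fitted to *every* tolerance by descriptions of bounded length. Suppose that the reciprocal, factoring and logarithm rules may be used in both directions, with complex parameters, and that the fit is measured on some complex disc. Then these functions are exactly the elementary ones. If differentiation and integration are added, they are exactly the Liouvillian ones. Both classes are meant in the explicit sense, which admits radicals but not general algebraic functions. On a suitable disc, an elementary formula of size $s$ needs only $O(s^3)$ transformations.

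The converse direction is a closure theorem that applies to any discovery method. If the Taylor coefficients of formulas of bounded size converge to those of a holomorphic function, then that function has a formula of the same kind. For real descriptions, pointwise convergence to an analytic function on an interval suffices. If such descriptions may also use the function inverse rule, the graph of the limit has, locally, a Liouvillian parametrization.

**Keywords:** Function discovery, data transformation, Liouvillian functions, differential specialization

## 1 Introduction

A function discovery system seeks a symbolic description of a function from numerical examples. Most systems build formulas out of subformulas. The method of data transformation, introduced by Wong [23] and developed by Phan and Witten [17] in the system LINUS, instead transforms the function itself, step by step, until a constant appears. Such steps are also a component of later systems [21]. Phan and Witten exhibit several classes of expressible functions and suggest that the method subsumes formula construction, but they do not determine its extent.

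Two features make this difficult. First, a transformation has only one argument, so there is no evident way to add or multiply two functions that have been described separately. Second, descriptions are accepted up to a tolerance, so what can be discovered depends on their *limits*. A limit may look quite unlike its approximants, as $(x^\varepsilon-1)/\varepsilon\to\log x$ shows. This second issue affects every system that fits constants in a formula. It is conceivable that one fixed formula, with ever more extreme constants, could fit a Bessel function to every tolerance.

We prove three results: (1) In the limit, transformation sequences simulate all formulas built from arithmetic, exponentials, logarithms and integrals; (2) Holomorphic limits of such formulas, of bounded size, again have such formulas; and (3) Analogous restrictions hold for real data, including the original language of LINUS. The first two combine into an exact characterization. It concerns a language that differs from the original in two ways: the inverse of each rule is admitted as a rule, and the rule that exchanges $x$ and $y$ is omitted.

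Section 2 defines the languages and states the characterization. Section 3 describes the simulation, and Section 4 analyzes limits. Section 5 treats real data and the function inverse rule. Proofs are collected in the Appendix.

## 2 Description languages and main results

### 2.1 The description languages

| Name | Rule | Inverse rule |
|---|---|---|
| Reciprocal $R$ | $y\mapsto 1/y$ | $y\mapsto 1/y$ |
| Factoring $F$ | $y\mapsto (y-y(c))/(x-c)$ | $y\mapsto (x-c)y+b$ |
| Logarithm $L$ | $y\mapsto\log(cy)$ | $y\mapsto e^y/c$ |
| Differentiation $D$ | $y\mapsto y'$ | $y\mapsto b+\int_c^x y$ |

Table 1: Four rules of [17] and their inverses

The language $\mathcal L_e$ uses $R$, $F$, $L$ and their inverses. The language $\mathcal L_q$ uses all of Table 1. Parameters are complex, and any branch of the logarithm is allowed.

Let $\Delta$ be a closed disc. A *description of length $N$* on $\Delta$ is a sequence of at most $N$ rules that takes a function to a constant. All intermediate functions must be holomorphic near $\Delta$, the rules $R$ and $L$ apply only to functions without zeros on $\Delta$, and base points $c$ lie inside $\Delta$.

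An *elementary formula* is a tree whose leaves are $x$ or constants and whose other nodes are $+,-,\times,/,\exp,\log$. A *quadrature formula* may also have nodes that take a derivative or an antiderivative. The *size* is the number of nodes. A formula is *regular* on a set if all its nodes are holomorphic near that set and no denominator or argument of a logarithm vanishes there.

A holomorphic function on a domain is *elementary* if it equals a regular elementary formula on some disc. It is *Liouvillian* if it equals a regular quadrature formula on some disc. Radicals and trigonometric functions are elementary. Solving a general polynomial equation is not an allowed operation.

### 2.2 What can be discovered

**Theorem 1** *For a holomorphic function $f$ on a domain in $\mathbb C$, the following are equivalent.*

*(a) $f$ is elementary.*

*(b) There are a closed disc $\Delta$ and an integer $N$ such that, for every $\varepsilon>0$, some function with an $\mathcal L_e$-description of length $N$ on $\Delta$ is within $\varepsilon$ of $f$ throughout $\Delta$.*

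*(c) There are a point $x_0$ and elementary formulas $f_n$ of bounded size, regular at $x_0$, such that $f_n^{(j)}(x_0)\to f^{(j)}(x_0)$ for every $j\ge0$.*

*The same holds for Liouvillian functions, $\mathcal L_q$-descriptions and quadrature formulas.*

Condition (c) is very weak. The constants need not be bounded, and the singularities of the $f_n$ may approach $x_0$. Thus, if $f$ is not Liouvillian, then for each size $s$ some finite number of its Taylor coefficients, known to some finite precision, rules out all quadrature formulas of size $s$ at once. This applies to the Bessel function $J_0$ [18] and to Lambert's function $W$ [9]. For elementary formulas it also applies to the error function [18].

**Theorem 2** *Let an elementary formula of size $s$ be regular on $\Delta$, and suppose that the operands of its products and quotients have no zeros there. Then (b) holds for its value, on $\Delta$, with $N=O(s^3)$.*

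Once identically zero subformulas are simplified away, the condition on zeros holds on small discs around all but isolated points. Conversely, a description of length $N$ unwinds to a formula of size $O(N)$.

#### Example of a limiting description

For any function $y$ and constant $\lambda$,

$$\lim_{\varepsilon\to0}\ \frac{-\log\left(e^{-(\lambda x+\varepsilon y)}-\varepsilon\right)-\lambda x}{\varepsilon}=y+e^{\lambda x}.$$

The left side contains $y$ once and is obtained from it by a fixed number of rules. Repeating the construction fits any sum of $m$ such exponentials with $O(m)$ rules, however small the tolerance.

#### Relation to other work

For polynomials, Ben-Or and Cleve [5] simulate formulas with three registers. Allender and Wang [1] show that branching programs of width two cannot do so exactly, while Bringmann, Ikenmeyer and Zuiddam [8] show that they can in the limit. Section 3 borrows their idea of conjugating by small scalings, and extends it to quotients, exponentials, logarithms and integrals. Odrzywołek [15] generates the exp-log functions from a single binary operator. Here no binary operator is used, at the price of a limit.

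Limits of real exp-log and Pfaffian families are known to remain definable in suitable o-minimal structures; see [12]. Definability allows implicit functions such as $W$, so it does not produce a formula (compare [10]). In the other direction, a single formula containing cosines and an integral can approximate every continuous function on a real interval [7]. Theorem 1 therefore fails if the disc is simply replaced by an interval. We know of no earlier proof that (c) implies (a), for either class.

The maximal rings of Section 4 were studied by Blum [6] and Morrison [13, 14]. Lemma 1 below is an integrality statement of the kind treated in [14], and Lemma 4 is in the spirit of the ruled residue theorem [16]. The elementary case uses valued fields like those of Scanlon [20], together with a theorem of Ax [4].

## 3 Replacing formulas by transformations

Fix $\Delta$ and one of the two languages. Consider the functions holomorphic inside $\Delta$ whose derivatives all extend continuously to $\Delta$, with the topology of uniform convergence of each derivative. Let $\mathcal C_N$ be the closure, in this space, of the functions with descriptions of length $N$.

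An operation $T$ has *cost at most $m$* if $y\in\mathcal C_N$ implies $T(y)\in\mathcal C_{N+m}$ whenever $T(y)$ is defined. Each rule has cost at most 1, because it is continuous on an open set and can be undone by a rule. Costs add under composition. Since $\mathcal C_{N+m}$ is closed, a pointwise limit of operations of cost at most $m$ has cost at most $m$. The parameters used may depend on $y$.

Instead of generating a function $g$, we arrange to *add* it to an arbitrary function. Let $\sigma(g)$ be the cost of $y\mapsto y+g$. Taking $y=0$ shows that $g\in\mathcal C_{\sigma(g)}$ whenever $\sigma(g)$ is finite.

Let $\Phi(x,z)$ be holomorphic near the graph of $q$, and write $\Phi(y)$ for $x\mapsto\Phi(x,y(x))$. We call $\Phi$ *reversible at $q$ with cost $t$* if $\partial_z\Phi(x,q(x))$ has no zeros on $\Delta$, the operation $\Phi$ has cost at most $t$ near $q$, and its local inverse has cost at most $t$ near $\Phi(q)$.

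**Proposition 1** *For $p,q$ holomorphic near $\Delta$ and $\lambda\in\mathbb C$, the following hold with absolute constants.*

1. *$\sigma(x)$ and $\sigma(\lambda)$ are $O(1)$, $\ \sigma(p+q)\le\sigma(p)+\sigma(q)$, and $\sigma(\lambda p)\le\sigma(p)+O(1)$.*
2. *If $q$ has no zeros on $\Delta$, then $\sigma(p/q)\le\sigma(p)+2\sigma(q)+O(1)$.*
3. *If $\Phi$ is reversible at $q$ with cost $t$, then $\sigma(\Phi(q))\le6t+6\sigma(q)+O(1)$.*
4. *In $\mathcal L_q$, both $\sigma(p')$ and $\sigma(\int p)$ are at most $\sigma(p)+2$.*

#### Remarks

The construction never uses $R$, and uses $F$ only to add $x$. In $\mathcal L_q$ this too can be avoided, since $x=\int1$. The rules $L$ and $D$ and their inverses therefore already give every Liouvillian function in the limit.

## 4 Analysis of limits

All fields have characteristic zero. An element $\theta$ is *linear* over a differential field $k$ if $\theta'=a\theta+b$ with $a,b\in k$. A *tower* over $k$ is obtained by finitely many adjunctions, each of an element linear over the preceding field. The tower is *elementary* if each step adjoins a logarithm ($\theta'=a'/a$) or an exponential ($\theta'=a'\theta$, $\theta\ne0$). New constants are allowed; they are logarithms of 1.

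A sequence of formulas of one shape generates a tower over $\mathbb C(x)$, in which each sequence of parameters is a new constant. Passing to the limit is a differential homomorphism, but it is defined only on a small subring of the tower. One would like to extend it to a valuation ring that is compatible with differentiation. The obvious valuation need not be compatible: $\varepsilon e^{x/\varepsilon}$ is small at $x=0$, while its derivative is not.

A *differential local ring* is a local ring containing $\mathbb Q$ such that both the ring and its maximal ideal are closed under differentiation. Let $\Omega$ be an algebraically closed differential field. By Zorn's lemma, each differential local subring of $\Omega$ is dominated by one that is maximal under domination. Fix such a maximal ring $(\mathcal O,\mathfrak m)$.

Write $\bar u$ for the residue of $u\in\mathcal O$, and $\bar k$ for the image of $\mathcal O\cap k$ in $\mathcal O/\mathfrak m$. Call a subfield $k$ *valued* if $\mathcal O\cap k$ is a valuation ring of $k$. In general $\Omega$ is not valued [6, 13]. The central fact is that towers are.

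**Proposition 2** *Let $k_0\subset\Omega$ be a valued differential subfield, and let $K\subset\Omega$ be a tower over $k_0$. Then $K$ is valued, and each element of $\bar K$ lies in a tower over $\bar k_0$ inside $\mathcal O/\mathfrak m$.*

This settles the Liouvillian case. The elementary case needs more, since a limit might turn logarithms into a new kind of integral. Call an element $y$ of a differential extension of $\mathbb C(x)$ *elementary* if the differential field $\mathbb C(x)\langle y\rangle$ embeds over $\mathbb C(x)$ in an elementary tower over $\mathbb C(x)$.

**Proposition 3** *Let $K\supset\mathbb C(x)$ be a differential field of finite transcendence degree, all of whose elements are elementary. Let $V\supset\mathbb C(x)$ be a valuation ring of $K$ that is a differential local ring. Then every element of the residue field of $V$ is elementary.*

## 5 Extensions for practical application

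LINUS works with real examples and has a fifth rule, $Inv:(x,y)\mapsto(y,x)$. Call a description *real* if its parameters are real and every stage is a real analytic function on an interval. In particular, $Inv$ is applied only where $y'$ has no zeros. Real descriptions of bounded length cannot oscillate rapidly, so no hypothesis on derivatives is needed.

**Theorem 3** *Let $f$ be real analytic on an open interval, and suppose that it is the pointwise limit there of functions with real descriptions of bounded length.*

1. *If the descriptions belong to $\mathcal L_e$, then $f$ is elementary. If they belong to $\mathcal L_q$, then $f$ is Liouvillian.*
2. *If they use the rules of $\mathcal L_q$ together with $Inv$, then there are Liouvillian functions $X,Y$ on a disc, with $X$ nonconstant, such that $Y=f\circ X$.*

Here $f$ is continued holomorphically near the interval, and the resulting formulas may contain complex constants. Part 2 covers the original language of [17]. The parametrization cannot be dropped: $Inv$, $L$ and $D$ take $W$ to a rational function, although $W$ is not Liouvillian.

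## 6 Summary

When its rules may be run in both directions and its fit is judged up to a tolerance, data transformation does subsume formula construction, with cubic overhead for elementary formulas on suitable discs. Without $Inv$, the functions that it can fit on a complex disc with bounded length are exactly the elementary or the Liouvillian ones, according to whether differentiation is available. The closure theorem behind this applies equally to systems that construct formulas.

We have not determined which functions have *exact* descriptions in these languages. With $Inv$, Theorem 3 gives a necessary condition only.

## Appendix

### The simulation

PROOF OF PROPOSITION 1: Since $y+\mu=\log(e^\mu e^y)$, adding a constant costs at most 2. To multiply by $\lambda\neq0$, add a constant large enough to remove all zeros, apply $y\mapsto\exp\log(\lambda y)$, and add another constant. To add $x$, apply $F$ at $c$, add 1, and apply $F^{-1}$ with $b=y(c)+c$. Together with $y+\lambda p=\lambda(y/\lambda+p)$, this gives part 1. Part 4 follows from $y+p'=(\int y+p)'$ and $y+\int p=\int(y'+p)$.

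Let $\Phi$ be reversible at $q$ with cost $t$, and put $J=\partial_z\Phi(x,q)$. By Taylor expansion in $\varepsilon$,

$$\frac{\Phi^{-1}\big(\Phi(q+\varepsilon y)+\varepsilon p\big)-q}{\varepsilon}\to y+\frac pJ,\qquad
\frac{\Phi^{-1}\big((1+\varepsilon)\Phi(q+\varepsilon y)\big)-q}{\varepsilon}\to y+\frac{\Phi(q)}J,$$

with convergence of all derivatives. Reading the left sides as successive operations on $y$ gives

$$\sigma(p/J)\le 2t+2\sigma(q)+\sigma(p)+O(1),\qquad \sigma(\Phi(q)/J)\le 2t+2\sigma(q)+O(1).\tag{1}$$

If $q$ has no zeros, then $z^2/2=\frac12\exp(2\log z)$ is reversible at $q$ with cost $O(1)$, and $J=q$. This proves part 2. For part 3, write $\Phi(q)=(\Phi(q)/J)\big/(1/J)$, apply part 2, and bound both terms by (1). $\square$

PROOF OF THEOREM 2: Rewrite products and quotients as $\exp(\log p\pm\log q)$. At the cost of a constant factor in size, the only internal nodes are then addition, negation, exp and log.

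Let $g$ be such a formula, of size $s$. Descend from the root to a leaf $q$, always entering a largest subtree. Let $h_1,\dots,h_r$ be the subtrees passed over, with sizes $s_1,\dots,s_r$. Read upwards, the path is a composition $\Phi$ of maps $z+h_j$, $-z$, $e^z$ and $\log z$. It is reversible at $q$ with cost $\sum_j\sigma(h_j)+O(s)$, and $\Phi(q)=g$. Hence

$$\sigma(g)\le6\sum_j\sigma(h_j)+Cs$$

for an absolute constant $C$. Where $h_j$ joins the path, the other subtree has some size $n\ge s_j$, and $(n+s_j)^3\ge n^3+7s_j^3$. Summing along the path gives $7\sum_j s_j^3\le s^3$. Induction now yields $\sigma(g)\le7Cs^3$. $\square$

### Towers are valued

We use two results of [2, Proposition 6.2.1, Lemma 4.4.2 and Corollary 4.4.4]. Suppose that a valuation ring of a differential field is a differential local ring. Then so is each of its extensions to an algebraic extension field, and so is each of its coarsenings.

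Maximality of $\mathcal O$ is used in the following form.

(M) *If $S$ is a differential ring with $\mathcal O\subset S\subset\Omega$ and $\mathfrak mS\ne S$, then $S=\mathcal O$.*

Indeed, a maximal differential ideal containing $\mathfrak mS$ is prime, and the localization at it is a differential local ring dominating $\mathcal O$.

In Lemmas 1–3, $k$ is a valued differential subfield of $\Omega$. If $y$ is linear over $k$, then so is every element of $ky+k$, and in particular so is $y'$.

**Lemma 1** *If $y$ is linear over $k$ and integral over $\mathcal O$, then $y\in\mathcal O$.*

PROOF: It suffices to show that $y'$ is integral. All derivatives of $y$ are then integral, and (M) applies to the ring they generate, by lying over.

Let $y$ satisfy a monic equation of degree $n$, and put $Y=\mathcal O[y]=\sum_{j<n}\mathcal Oy^j$. Write $y'=ay+b$. If $a,b\in\mathcal O$, there is nothing to prove. Otherwise choose $\pi\in k\cap\mathfrak m$ such that $\pi a,\pi b\in\mathcal O$ and one of them equals 1. The derivation $\eta(u)=\pi u'$ preserves $Y$ and maps $\mathcal O$ into $\pi\mathcal O$.

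If $\pi a\in\mathfrak m$, then $\eta y\equiv1 \pmod{\mathfrak mY}$. Applying $\eta^n$ to the monic equation gives $n!\in\mathfrak mY$, contrary to Nakayama's lemma. So $1/a\in\mathfrak m$ and $b/a\in\mathcal O$. Replacing $y$ by $y+b/a$ replaces $b$ by $(b/a)'$, so we may assume $b\in\mathcal O$ and take $\pi=1/a$. For $r\in\mathcal O$,

$$\eta(r\pi^iy^j)=(j+i\pi')\,r\pi^iy^j+\pi^{i+1}\big(r'y^j+jrb\,y^{j-1}\big).\tag{2}$$

Thus $\eta$ acts $\mathcal O$-linearly on $\pi^iY/\pi^{i+1}Y$, and the operator $Q_i=\prod_{j=0}^{n-1}(\eta-j-i\pi')$ annihilates this quotient. Therefore $Q=Q_{n-1}\cdots Q_0$ maps $Y$ into $\pi^nY$.

By (2), each factor of $Q$ preserves $Z=\sum_{l=1}^n\mathcal O\pi^ly^{n-l}$. Modulo $Z$, it sends $uy^n$ to $\big((n-j-i\pi')u+\pi u'\big)y^n$. Since $\pi,\pi'\in\mathfrak m$, this coefficient is a unit whenever $u$ is. Applying $Q$ to $y^n$ therefore gives

$$uy^n+\sum_{l=1}^nr_l\pi^ly^{n-l}=\pi^n\sum_{j<n}s_jy^j$$

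with $u$ a unit and $r_l,s_j\in\mathcal O$. Division by $u\pi^n$ gives a monic equation for $y/\pi=ay$. Hence $y'=ay+b$ is integral. $\square$

**Lemma 2** *If $z\ne0$ is linear over $k$, then $z\in\mathcal O$ or $1/z\in\mathcal O$.*

PROOF: Suppose that neither holds. Then $z$ is not the product of a unit of $\mathcal O$ and an element of $k$. Write $z'=az+b$ and put

$$I=\{\beta\in k:\beta z\in\mathcal O\},\qquad I^*=\{\gamma\in k:\gamma I\subset\mathfrak m\}.$$

Let $\beta\in I$. Then $\beta\in\mathfrak m$, since $z\notin\mathcal O$. Also $\beta z\in\mathfrak m$, since it is not a unit. Hence

$$(\beta z)'=(\beta'+a\beta)z+\beta b\in\mathfrak m.$$

If $\beta b\notin\mathfrak m$, then $1/(\beta b)\in\mathcal O$ and $(\beta'+a\beta)z/(\beta b)$ is a unit, which is impossible. So $\beta b\in\mathfrak m$ and $\beta'+a\beta\in I$.

It follows that $1,b\in I^*$. Moreover, $\gamma\in I^*$ implies $\gamma'-a\gamma\in I^*$, because

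$$(\gamma'-a\gamma)\beta=(\gamma\beta)'-\gamma(\beta'+a\beta).$$

The ring $S=\mathcal O[\gamma/z:\gamma\in I^*]$ is therefore differential, since

$$\Big(\frac\gamma z\Big)'=\frac{\gamma'-a\gamma}z-\frac\gamma z\cdot\frac bz.$$

It contains $1/z$, so (M) gives $1\in\mathfrak mS$. The finitely many elements of $I^*$ occurring in this relation are $\mathcal O$-multiples of one of them, say $\gamma\neq0$. Thus $1\in\mathfrak m\,\mathcal O[\gamma/z]$, which makes $z/\gamma$ integral over $\mathcal O$. By Lemma 1, $1/\gamma\in I$. Then $1\in\gamma I\subset\mathfrak m$, a contradiction. $\square$

**Lemma 3** *The algebraic closure $k^{\rm alg}\subset\Omega$ is valued.*

PROOF: Choose a valuation ring $V$ of $\Omega$ dominating $\mathcal O$. Then $V\cap k=\mathcal O\cap k$. By the result quoted from [2], $V\cap k^{\rm alg}$ is closed under differentiation. Apply (M) to $\mathcal O[V\cap k^{\rm alg}]\subset V$. $\square$

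For a subfield $k$ and $\theta\notin k$, call the elements $z=(\theta-\alpha)/\beta$, with $\alpha\in k$ and $\beta\in k^\times$, the *coordinates* of $\theta$. Suppose that $k$ is valued and that a coordinate $z\in\mathcal O$ has $\bar z$ transcendental over $\bar k$. Dividing a polynomial in $z$ by its largest coefficient then gives a unit, so

$$k(\theta)\text{ is valued, with residue field }\bar k(\bar z).\tag{3}$$

The next lemma treats the opposite case and does not involve the derivation.

**Lemma 4** *Let $k^{\rm alg}$ be valued, and let $k$ be henselian with divisible value group. Suppose that every coordinate $z$ of $\theta$ satisfies either $1/z\in\mathfrak m$, or $z\in\mathcal O$ and $\bar z\in\bar k$. Then $k(\theta)$ is valued, with residue field $\bar k$.*

PROOF: The group $G=k^\times(1+\mathfrak m)$ contains every unit whose residue lies in $\bar k$. We claim that each nonzero element of $k(\theta)$ lies in $G(\theta-\alpha)^m$ for some $\alpha\in k$ and $m\in\mathbb Z$.

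First let $P$ be monic and irreducible over $k$, of degree $n\ge2$, and let $\alpha$ be the mean of its roots. Since $k$ is henselian, the differences between the roots and $\alpha$ have a common value. By divisibility, this is the value of some $\beta\in k$. Write $P(\theta)=\beta^nP_1(z)$ with $z=(\theta-\alpha)/\beta$.

The roots of $P_1$ are conjugate units with sum zero. If one were congruent to an element $e\in k$, all would be, and their sum would force $\bar e=0$, which is impossible. So $\bar P_1$ has no root in $\bar k$. Consequently $P(\theta)\in G$ if $z\in\mathcal O$, while $P(\theta)\in G(\theta-\alpha)^n$ if $1/z\in\mathfrak m$.

Next consider distinct linear factors $\theta-\alpha_1$ and $\theta-\alpha_2$. After division by $\alpha_2-\alpha_1$, they become coordinates $z$ and $z-1$. If $1/z\in\mathfrak m$, their ratio lies in $G$. Otherwise one of them is a unit and lies in $G$. So, modulo $G$, any product of linear factors reduces to a power of one of them. This proves the claim.

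By divisibility, an element of $G(\theta-\alpha)^m$ with $m\ne0$ has the form $uz^m$, where $u\in G$ is a unit and $z$ is a coordinate. Such an element or its reciprocal lies in $\mathcal O$, with residue in $\bar k$. The same is true of elements of $G$. $\square$

PROOF OF PROPOSITION 2: Let $\Lambda$ be the union of all towers over $\bar k_0$ in $\mathcal O/\mathfrak m$. It is a differential field. By Zorn's lemma, choose a valued differential field $k$, with $k_0\subset k\subset\Omega$, that is maximal subject to $\bar k\subset\Lambda$. It suffices to show that $k$ contains every element linear over it.

By Lemma 3, all algebraic extensions of $k$ are valued. Henselization does not change the residue field. Nor does adjoining a $p$th root of an element whose value is not divisible by the prime $p$. So $k$ is henselian with divisible value group.

Also, $\bar k$ is algebraically closed in $\Lambda$. For if $\lambda\in\Lambda$ is algebraic over $\bar k$, a monic lift of its minimal polynomial has a root with residue $\lambda$. Adjoining that root gives the residue field $\bar k(\lambda)$, so $\lambda\in\bar k$.

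Suppose that $\theta\notin k$ is linear over $k$. By Lemma 2, each coordinate $z$ satisfies $z\in\mathcal O$ or $1/z\in\mathfrak m$. By Lemma 4 and maximality, some coordinate $z\in\mathcal O$ has $\bar z\notin\bar k$. Write $z'=az+b$. Then $a,b\in\mathcal O$, for otherwise division by the larger of them would give a nontrivial linear equation for $\bar z$ over $\bar k$. Hence $\bar z'=\bar a\bar z+\bar b$, so $\bar z\in\Lambda$. It follows that $\bar z$ is transcendental over $\bar k$, and (3) contradicts maximality. $\square$

### Realizing a tower

Write $\mathbb C[x]\{y\}$ for the ring generated over $\mathbb C[x]$ by $y$ and its derivatives.

**Lemma 5** *Let $y$ lie in a tower over $\mathbb C(x)$, and put $A=\mathbb C[x]\{y\}$.*

1. *Suppose that $y\mapsto f$ defines a differential isomorphism $A\to\mathbb C[x]\{f\}$ over $\mathbb C[x]$, where $f$ is holomorphic. Then $f$ is Liouvillian, and is elementary if the tower is.*
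2. *Suppose that the tower is elementary and that $A$ embeds in a differential field $H$ whose constants are algebraically closed. Then $y$ lies in an elementary tower over $\mathbb C(x)$ inside an extension of $H$ with the same constants.*

PROOF: Let $\theta_1,\dots,\theta_m$ generate the tower. Write $y$ as a fraction in $x$ and these generators, and write the data of each step as fractions in $x$ and the earlier generators. Let $S$ be obtained from $\mathbb C[x,\theta_1,\dots,\theta_m]$ by inverting the denominators, the arguments of the logarithms, and the exponentials. It is a finitely generated algebra, is closed under differentiation, and contains $A$. A differential homomorphism from $S$ to a field preserves all the equations defining the tower.

For part 1, there is a nonzero $u\in A$ such that every homomorphism $A\to\mathbb C$ not annihilating $u$ extends to $S$ [3, Proposition 5.23]. So evaluation at a suitable point $x_1$ extends to some $h:S\to\mathbb C$. The map

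$$s\mapsto\sum_j h(s^{(j)})\frac{(x-x_1)^j}{j!}$$

is a differential homomorphism that sends $y$ to the Taylor series of $f$. The images of the generators of $S$ satisfy a polynomial system of first-order equations, so they converge by Cauchy's theorem. Each step is now given by a regular formula: $e^{\int a}\int be^{-\int a}$ in general, and $\log a+c$ or $ce^a$ in the elementary case.

For part 2, $S\otimes_AH$ is a nonzero differential ring that is finitely generated as an $H$-algebra. Its quotient by a maximal differential ideal is a domain whose fraction field has the same constants as $H$ [22, Lemma 1.17]. $\square$

### Elementary residues

PROOF OF PROPOSITION 3: We use induction on the transcendence degree, and may assume $V\ne K$. The valuation has finite rank, so it has a coarsening of rank one. This is again a differential local ring, and its residue field has smaller transcendence degree. It therefore suffices to treat rank one.

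Write the valuation as a real absolute value, trivial on $\mathbb C(x)$, and extend it to $K^{\rm alg}$. If $0<|y|<1$, then $|(y^{1/n})'|<1$ for all $n$, whence $|y'/y|\le1$. Consequently

$$|y'|\le|y|\quad\text{for all }y.\tag{4}$$

*Step 1: A large field.* For each $a$ with $|a|\le1$, adjoin indeterminates $u,v$ with $u'=a$ and $v'=av$, and give polynomials the maximum norm of their coefficients. Then take the algebraic closure and complete. All three operations preserve (4), the second by the argument just given. Repeat through all countable ordinals.

The union $H$ is complete and algebraically closed, and satisfies (4). For $|a|\le1$, the equation $v'=av$ has a solution in $H$ with $|v|=1$. Taking $a=y'/y$ shows that each $y\neq0$ is a constant times an element of absolute value 1. Hence

$$\text{each }y\in H\text{ has an antiderivative }u\in H\text{ with }|u|\le|y|.\tag{5}$$

Let $C_H$ be the field of constants of $H$.

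*Step 2: Elementary coefficients.* Consider the differential fields between $\mathbb C(x)$ and $H$ that are trivially valued and whose elements lie in elementary towers over $\mathbb C(x)$ inside $H$. Let $E$ be a maximal one. Reduction identifies $E$ with $\bar E$.

Adjoining to $E$ an algebraic element keeps the absolute value trivial. So does adjoining an element whose residue is transcendental over $\bar E$. By maximality, every logarithm or exponential $\theta\in H$ over $E$ with $|\theta|\le1$ has $\bar\theta$ algebraic over $\bar E$, and lies in $E$ if it is itself algebraic over $E$. This has three consequences.

- The constants of $E$ are algebraically closed. A constant algebraic over $\bar E$ is algebraic over the constants of $\bar E$. So each $c\in C_H$ with $|c|\le1$ has the same residue as a constant of $E$.
- Each $e\in E^\times$ has a logarithm in $E$. Take a logarithm $u\in H$ with $|u|\le1$, and average the conjugates of $\bar u$.
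- Each $e\in E$ has an exponential in $E$. Take an exponential $v\in H$ with $|v|=1$. The norm of $\bar v$ gives $w\in E^\times$ with $w'=ne'w$ for some $n\geq1$. An $n$th root of $w$ is an exponential of $e$ that is algebraic over $E$.

*Step 3: Series.* Let $M$ be the topological closure of the field $EC_H$ in $H$. Every nonzero element of $M$ has the form

$$ce(1+\mu),\qquad c\in C_H,\quad e\in E,\quad\mu\in M,\quad|\mu|<1.\tag{6}$$

To see this for $\sum c_je_j$, take the $e_j$ linearly independent over the constants of $E$ and divide by the largest $c_j$. Replacing each coefficient by a constant of $E$ with the same residue gives a nonzero element of $E$. The form (6) then passes to quotients and limits. In particular, $\bar M=\bar E$.

The field $M$ has two closure properties.

(i) *Each element of $M^\times$ has a logarithm in $M$.* This follows from (6) and the series for $\log(1+\mu)$.

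(ii) *If $v\in H^\times$ and $v'/v=g'$ with $g\in M$, then $v\in M$.* By (4) and (5), we may subtract a constant from $g$ so that $|g|\le1$. Then $g=e+\mu$ with $e\in E$ and $|\mu|<1$. An exponential of $e$ in $E$, multiplied by the series $\exp\mu$, differs from $v$ by a constant factor.

Together, (i) and (ii) show that $M$ is closed under radicals.

*Step 4: Every $y\in K$ lies in $M$.* Since $\bar M=\bar E$, this will finish the proof. By Lemma 5, $y$ lies in an elementary tower $M=M_0\subset\dots\subset M_m$ inside an extension of $H$ with constants $C_H$. We show by induction that $M_i$ and $H$ are linearly disjoint over $M$. It then follows that $y\in M_m\cap H=M$. Write $M_{i+1}=M_i(\theta)$.

Suppose first that $\theta$ is algebraic over $M_i$. If $\theta$ is a logarithm, it differs from the mean of its conjugates by a constant, so it lies in $M_i$. If it is an exponential, a power of it is a constant multiple of its norm, so $M_{i+1}/M_i$ is cyclic.

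By linear disjointness, the algebraic closure of $M_i$ in $M_iH$ is $M_iM^{\rm alg}$. Its Galois group over $M_i$ is that of $M^{\rm alg}/M$. This group has no nontrivial finite cyclic quotient, because $M$ is closed under radicals. Hence $M_{i+1}\cap M_iH=M_i$, and linear disjointness persists.

Now suppose that $\theta$ is transcendental over $M_i$. We must show that it is not algebraic over $M_iH$. Assume that it is. Each of the $r$ transcendental steps so far, including this one, supplies a pair $u_j'=v_j'/v_j$. One member of the pair is the element adjoined, and the other lies in the preceding field. These pairs generate a field of transcendence degree less than $r$ over $H$.

Ax's theorem [4, Theorem 4], in the form given in [19], says that in this situation, when there are no new constants, some product $v=\prod v_j^{n_j}$ with integer exponents not all zero is algebraic over $H$. So $v\in H$. The element $u=\sum n_ju_j$ satisfies $u'=v'/v$, so $u\in H$ by (5).

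Take the last $j$ with $n_j\ne0$, and let its step start from $M_l$, where $M_l\cap H=M$. If that step adjoins $u_j$, then $v\in M_l\cap H=M$. By (i), $u\in M$, and so $u_j\in M_l$. If it adjoins $v_j$, then $u\in M$. By (ii), $v\in M$, and so $v_j^{n_j}\in M_l$. Both cases contradict transcendence. $\square$

### The characterization

PROOF OF THEOREM 1: (a) implies (b). Choose $\Delta$ on which the formula is regular. By Proposition 1, the functions with finite $\sigma$ include $x$ and the constants. They are closed under linear combinations, quotients, exp and log, and in $\mathcal L_q$ also under derivatives and integrals. They are closed under products because $pq=p\big/\big(1/(q+c)\big)-cp$ for a large constant $c$. So $\sigma(f)$ is finite, and $f\in\mathcal C_{\sigma(f)}$.

(b) implies (c). Take descriptions with errors tending to zero, and unwind them into formulas of size $O(N)$. Choose $x_0$ inside $\Delta$, different from the countably many base points used by $F$. The formulas are regular at $x_0$, and their derivatives converge by Cauchy's estimates.

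(c) implies (a). Pass to a subsequence in which the formulas have one shape. Let $y$ be the class of $(f_n)$ in a nonprincipal ultrapower of the field of meromorphic germs at $x_0$. The classes of the nodes generate a tower $K$ over $\mathbb C(x)$ containing $y$. This tower is elementary if the formulas are.

Suppose that a polynomial $P$ over $\mathbb C$ satisfies $P(x,y,y',\dots)=0$. Then $P(x,f_n,f_n',\dots)=0$ for infinitely many $n$, and convergence of Taylor coefficients gives $P(x,f,f',\dots)=0$. So $y\mapsto f$ defines a differential homomorphism $\mathbb C[x]\{y\}\to\mathbb C[x]\{f\}$.

The localization at its kernel is a differential local ring containing $\mathbb C(x)$. Dominate it by a maximal one, $\mathcal O$, in $\Omega=K^{\rm alg}$. Then $\mathbb C[x]\{\bar y\}\cong\mathbb C[x]\{f\}$. By Proposition 2 with $k_0=\mathbb C(x)$, the field $K$ is valued and $\bar y$ lies in a tower over $\mathbb C(x)$. If $K$ is elementary, Proposition 3 shows that $\bar y$ is elementary. Lemma 5 completes both cases. $\square$

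### Real descriptions

PROOF OF THEOREM 3: Let $f_n$ be the approximants, and fix a nonprincipal ultrafilter, along which all limits are taken. Pass to a subsequence and a subinterval $I$ so that the descriptions have one shape and the boundedly many points at which $F$ divides by zero are avoided.

Reading a description backwards gives $f_n(X_n(t))=Y_n(t)$. Here $X_n,Y_n$ are regular real quadrature formulas of fixed shape, and $X_n$ maps an interval onto $I$ with nonvanishing derivative. Without $Inv$ we have $X_n(t)=t$, and in $\mathcal L_e$ the formula $Y_n$ is elementary.

Regard $t$ and the nodes as sequences of functions of $x\in I$. Their classes generate over $\mathbb Q$ a countable field $K$ containing $x$ and $y=(f_n)$. For the derivation $d/dt$ it is a tower $\mathbb Q=K_0\subset\dots\subset K_m=K$. It is also closed under $d/dx$.

The nodes are polynomials in a Pfaffian chain in $t$ whose length and degrees do not depend on $n$. By Khovanskii's theorem [11], the number of zeros on an interval of a polynomial in such a chain, unless it vanishes identically, is bounded in terms of these data and its degree. So for $g\in K$, the functions $g_n,g_n',g_n''$ have boundedly many isolated zeros and poles.

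Away from the finitely many limits of these points, $g_n$ is locally monotone, and locally convex or concave, for almost all $n$. Hence $g_\infty=\lim g_n$, with values in $[-\infty,\infty]$, is piecewise monotone. The sets where it is zero or infinite have finite boundaries. Choose $x_0\in I$ outside all these exceptional points, for all $g\in K$.

The derivative of a convex function lies between its left and right difference quotients. Induction on $j$ therefore gives $f_n^{(j)}\to f^{(j)}$ near $x_0$ for every $j$. A subsequence then satisfies condition (c) of Theorem 1, which proves part 1.

For part 2, let $V=\{g\in K:g_\infty(x_0)\text{ is finite}\}$. This is a valuation ring. If $g_\infty$ is finite at $x_0$, or zero there, then it has the same property nearby. The same difference quotients show that $V$ is a differential local ring. Dominate it by a maximal one, $\mathcal O$, in $\Omega=K^{\rm alg}$. By Lemma 3, $\mathcal O$ is a valuation ring of $\Omega$.

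A differential polynomial over $\mathbb Q[x]$ vanishes at $\bar y$ exactly when its value at $f$ has zero Taylor series at $x_0$. Hence $\mathbb Q[\bar x]\{\bar y\}\cong\mathbb Q[x]\{f\}$.

Let $i$ be least such that $K_i^{\rm alg}$ has a nonconstant residue. Such an $i\ge1$ exists, since $\bar x'=1$. Put $k=K_{i-1}^{\rm alg}$ and $k_0=kK_i$. The field $\bar k$ is algebraically closed and consists of constants, whereas $\bar k_0$ contains a nonconstant. By Lemma 4 and (3), there is a coordinate $w$ with $k_0=k(w)$ and $\bar k_0=\bar k(\bar w)$. Then $\bar w$ is nonconstant, so $dw/dx$ is a unit of $\mathcal O$.

Replace the derivation by $d/dw$. The ring $\mathcal O$ remains a maximal differential local ring. Since $k_0$ is closed under $d/dt$ and contains $w$, it is closed under $d/dw$, and $k_0K$ is a tower over it. By Proposition 2, $\bar x$ and $\bar y$ lie in a tower over $\bar k(\bar w)$. Only finitely many constants are involved, so they lie in a tower over $\mathbb Q(\bar w)$.

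Finally, repeat the proof of Lemma 5(1) with $A=\mathbb Q[\bar x]\{\bar y\}$. Include the reciprocal of $d\bar x/d\bar w$ in the ring $S$, so that $S$ is closed under $d/dx$. The Taylor homomorphism sends $\bar x$ to $x$, $\bar y$ to $f$, and $\bar w$ to a local coordinate. In that coordinate, $x$ and $f(x)$ are given by regular quadrature formulas. $\square$
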